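# Mind Changes versus Alternations of Deduction and Induction: Exact Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan rank the truths of a possible world by the number of alternating deductive and inductive steps needed to reach them from the data. Under a strong assumption on the language, they identify learning in the limit with level $\Sigma_2$. We determine how high learnable sentences can lie without that assumption. Our worlds are all Herbrand structures of a fixed finite vocabulary, data are positive and negative, and learners need not be computable. A sentence classifiable with $\alpha\ge1$ mind changes lies within level $\Pi_\alpha$, and this is optimal for every computable $\alpha$: in first-order logic if $\alpha$ is finite, and in a suitable infinitary fragment otherwise. In particular, for every $n\ge3$, some first-order $\Pi_n$ sentence is classifiable with $n$ mind changes and is not at level $\Sigma_n$. We also treat the layered hierarchy, in which one level may contain transfinitely many inductive steps. There, partially classifiable first-order $\Pi_{n+1}$ sentences lie within level $n$, and this is optimal even for sentences with countably many Herbrand models. Both lower bounds rest on an extension of Harrington's tree pulldown method.

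## 1 Introduction

A learner who revises a verdict at most ten times seems to be doing something much simpler than a reasoner who makes ten inductive leaps, each resting on the previous one. The framework of [10] allows the two to be compared. It arranges the consequences of the data in levels $\Sigma_\alpha$ and $\Pi_\alpha$, obtained by compact and weakly compact inferences respectively.

Sentences at level $\Sigma_2$ can be partially classified in the limit [10, Proposition 12]. The converse is obtained there when, for every world, the language contains the conjunction of the negations of all false observations [10, Proposition 13]. This leaves only countably many possible theories. It excludes the basic case of first-order logic over all Herbrand structures, for which two questions arise.

1. Does a bound on mind changes give a bound on the level? If so, what is the best bound?
2. In later work [11], levels are divided into layers by iterating weak compactness. Bounded mind changes are then accommodated within the first level, and learning in the limit is associated with the first layer of the second. How high can a learnable sentence lie in this more generous hierarchy?

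We answer both for a fixed finite vocabulary, with positive and negative data and, as in [10], with learners that need not be computable.

For the first question, $\alpha\ge1$ mind changes give level $\Pi_\alpha$, and every mind change can cost a whole level (Propositions 1 and 4). For each $n\ge3$, a single first-order $\Pi_n$ sentence attains both this bound and the bound that [10] derives from quantifier complexity. The result extends to all computable ordinals, in suitable infinitary languages.

For the second question, counting quantifiers puts a first-order $\Pi_{n+1}$ sentence within level $n+1$. Partial classifiability improves this bound to $n$ and no further (Propositions 2 and 5).

The lower bound in [10, Proposition 9] comes from the Borel hierarchy. That method cannot work here, since all our sentences define $F_\sigma$ sets. Nor is it enough to make a sentence hard to define, because a derivation may use auxiliary hypotheses of any quantifier complexity. Two related theorems even suggest that the levels should stay low. By Louveau's theorem [9], a hyperarithmetical $F_\sigma$ set is a union of hyperarithmetical closed sets. And over all models of a first-order theory, infinitary logic saves no quantifier alternations [6].

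The closest earlier construction is Harrington's refutation of McLaughlin's conjecture [4, 5, 14]. It produces an effectively closed copy of a given space on which all arithmetical sets are relatively clopen. Holický and Zelený [7] adapted it to show that the pieces in the Luzin–Novikov and Saint Raymond theorems have no bounded Borel class. We need to bound from below the *number of steps* in a derivation. So we construct a copy on which one prescribed sentence keeps its alternating behaviour, while every sentence is blind to late changes that have been undone (Proposition 3). We follow Simpson's priority-free approach [14], using an extension relation in the spirit of true stages [1].

Sections 2 and 3 fix the setting, and Section 4 proves the upper bounds. Sections 5 and 6 contain the construction, which Section 7 applies to the two hierarchies.

## 2 Notation

The vocabulary $S$ consists of a constant $\overline0$, a unary function symbol $\mathsf s$, ternary predicate symbols $\mathrm{Add}$ and $\mathrm{Mul}$, and a unary predicate symbol $P$. It is equality free. A *world* is a Herbrand $S$-structure, whose domain we identify with $\mathbb N$. The worlds form a Cantor space $\mathcal W$. The set of basic (atomic or negated atomic) sentences true in $\mathfrak M$ is denoted $D(\mathfrak M)$. We write $H\models_{\mathcal W}\varphi$ if every world that satisfies $H$ satisfies $\varphi$.

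Throughout, $\mathcal L$ is a countable fragment of $\mathcal L^S_{\omega_1\omega}$ containing all first-order formulas, and *sentences* are its closed members. A sentence is $\Pi_\alpha$ if it is logically equivalent to one in $\Pi_\alpha$ prenex form, with countable conjunctions counted as universal quantifiers.

We call $\mathcal L$ *hyperarithmetical* if its sentences have an enumeration $\psi_0,\psi_1,\dots$ for which $\{(i,\mathfrak M)\mid\mathfrak M\models\psi_i\}$ is $\Delta^1_1$. First-order logic is hyperarithmetical. So is the fragment generated by a computable infinitary sentence.

We write $\mathbb N^+$ for the positive integers, $Z'$ for the Turing jump of $Z$, and $V^Z_i$ for the $i$th set that is r.e. in $Z$. We fix a computable pairing bijection with $\langle b,j\rangle\ge b$. The initial segment of length $k$ of a sequence $x$ is $x{\restriction}k$.

## 3 Components of the framework

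Let $\mathcal P$ be the standard paradigm with language $\mathcal L$, possible worlds $\mathcal W$, and the basic sentences as possible observations. Each possible theory $D(\mathfrak M)$ has exactly one model in $\mathcal W$, so we index the hierarchies by worlds. Definitions 4–6 of [10] then read as follows.

**Definition 1.** Set $\Sigma_0(\mathfrak M)=\Pi_0(\mathfrak M)=D(\mathfrak M)$. Let $\alpha\ge1$.

1. $\varphi\in\Sigma_\alpha(\mathfrak M)$ iff $H\models_{\mathcal W}\varphi$ for some finite $H\subseteq\bigcup_{\beta<\alpha}\Pi_\beta(\mathfrak M)$.
2. $\varphi\in\Pi_\alpha(\mathfrak M)$ iff $\mathfrak M\models\varphi$ and there is a finite $H\subseteq\Sigma_\alpha(\mathfrak M)$ such that $\neg\varphi\in\Sigma_\alpha(\mathfrak N)$ for every world $\mathfrak N\models H\cup\{\neg\varphi\}$.

A sentence is *$\Sigma_\alpha$ in $\mathcal P$* if it belongs to $\Sigma_\alpha(\mathfrak M)$ for every world $\mathfrak M$ that satisfies it. Being *$\Pi_\alpha$ in $\mathcal P$* is defined likewise.

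Note that $\Pi_\beta(\mathfrak M)\subseteq\Sigma_\alpha(\mathfrak M)\subseteq\Pi_\alpha(\mathfrak M)$ for $\beta<\alpha$. The next definition is our formulation, for $\mathcal P$, of the levels and layers of [11].

**Definition 2.** Set $\Lambda_0(\mathfrak M)=D(\mathfrak M)$. Let $n\ge1$ and let $\beta$ be an ordinal. Then $\varphi\in\Lambda_{n,\beta}(\mathfrak M)$ iff $\mathfrak M\models\varphi$ and there is a finite $H\subseteq\Lambda_{n-1}(\mathfrak M)$ such that
$$\neg\varphi\in\bigcup_{\gamma<\beta}\Lambda_{n,\gamma}(\mathfrak N)\quad\text{for every world }\mathfrak N\models H\cup\{\neg\varphi\}.$$
Level $n$ is $\Lambda_n(\mathfrak M)=\bigcup_\beta\Lambda_{n,\beta}(\mathfrak M)$.

For $\beta=0$ the displayed condition says that $H\models_{\mathcal W}\varphi$. By induction, $\Sigma_n(\mathfrak M)\subseteq\Lambda_{n,0}(\mathfrak M)$ and $\Pi_n(\mathfrak M)\subseteq\Lambda_{n,1}(\mathfrak M)$. Also $\Lambda_{n-1}(\mathfrak M)\subseteq\Lambda_{n,0}(\mathfrak M)$. In both hierarchies, membership above level $0$ is invariant under logical equivalence.

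**Definition 3.** A *text* for $\mathfrak M$ is an enumeration of $D(\mathfrak M)$. A *learner* is a partial function from finite sequences of basic sentences to $\{\text{yes},\text{no}\}$.

A learner *partially classifies* $\varphi$ if, on every text for every world $\mathfrak M$, it answers yes on almost all initial segments iff $\mathfrak M\models\varphi$.

It *classifies $\varphi$ with $\alpha$ mind changes* if it converges to the truth value of $\varphi$ on every text and has a counter in the sense of [3]. This is a map $c$ from finite sequences to ordinals $\le\alpha$ such that $\sigma\subseteq\tau$ implies $c(\tau)\le c(\sigma)$, strictly if the learner gives opposite answers on $\sigma$ and $\tau$.

A sentence with countably many models in $\mathcal W$ is partially classifiable. List its models, and answer yes when the first model consistent with the data exists and was not changed by the last datum.

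## 4 Upper bounds

Write $\varphi^{\mathfrak M}$ for whichever of $\varphi$ and $\neg\varphi$ is true in $\mathfrak M$. The first bound uses the familiar ranking of worlds by counter values (compare [11]).

**Proposition 1.** *Let $\alpha\ge1$. If $\varphi$ is classifiable with $\alpha$ mind changes, then $\varphi$ and $\neg\varphi$ are $\Pi_\alpha$ in $\mathcal P$.*

*Proof.* Let $r(\mathfrak M)$ be the least value of $c(\sigma)$ over the sequences $\sigma$ from $D(\mathfrak M)$ on which the learner answers. Choose $\sigma$ attaining it. The answer on $\sigma$ is correct for $\mathfrak M$, since a later correction would lower the counter. If $\mathfrak N$ satisfies the members of $\sigma$ and disagrees with $\mathfrak M$ on $\varphi$, that answer is wrong for $\mathfrak N$, so $r(\mathfrak N)<r(\mathfrak M)$.

Take the members of $\sigma$ for $H$. Induction on $r(\mathfrak M)$ gives $\varphi^{\mathfrak M}\in\Sigma_1(\mathfrak M)$ if $r(\mathfrak M)=0$, and $\varphi^{\mathfrak M}\in\Pi_{r(\mathfrak M)}(\mathfrak M)$ otherwise. ∎

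**Proposition 2.** *Let $n\ge1$. If a first-order $\Pi_{n+1}$ sentence $\varphi$ is partially classifiable, then $\varphi^{\mathfrak M}\in\Lambda_n(\mathfrak M)$ for every world $\mathfrak M$.*

*Proof.* A true existentially quantified sentence follows from a true instance. Hence, by induction on $m\ge1$, every first-order $\Pi_m$ sentence true in $\mathfrak M$ belongs to $\Lambda_{m,1}(\mathfrak M)$.

Let $\tau_1$ be the Cantor topology. Obtain $\tau_{m+1}$ from $\tau_m$ by declaring open the sets defined by first-order $\Pi_m$ sentences. These are countably many $\tau_m$-closed sets, so every $\tau_m$ is Polish [8, 13.2 and 13.3].

The set defined by $\neg\varphi$ is $F_\sigma$ in $\tau_n$, by its quantifier form. The set defined by $\varphi$ is $F_\sigma$ already in $\tau_1$, as one sees by presenting data to the learner in a fixed order of the atomic sentences.

Suppose that $X=\{\mathfrak M\mid\varphi^{\mathfrak M}\notin\Lambda_n(\mathfrak M)\}$ is nonempty, and let $C$ be its $\tau_n$-closure. By Baire's theorem, there is a basic $\tau_n$-open set $U$ meeting $C$ such that $\varphi$ has constant truth value on $U\cap C$. Choose $\mathfrak M\in U\cap X$. Then $U$ is defined by a finite subset of $\Lambda_{n-1}(\mathfrak M)$. Every world in $U$ that disagrees with $\mathfrak M$ on $\varphi$ lies outside $X$. So $\varphi^{\mathfrak M}\in\Lambda_{n,\beta}(\mathfrak M)$ for large enough $\beta$, a contradiction. ∎

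## 5 Forests and expansions

Fix a computable ordinal $\alpha\ge1$ and a computable presentation of $\alpha+1$ in which parity is computable. Limit ordinals count as even.

**Definition 4.** A *forest* is a nonempty, finite or infinite, sequence of nodes $0,1,\dots$. Each node has a *rank* $\le\alpha$, a *tag* in $\mathbb N$, and possibly a *parent*, which is an earlier node of greater rank. Node $0$ is the *root* and has rank $\alpha$.

By recursion on rank, a node is *defeated* iff it has an undefeated child. This is its *status*.

For finite forests, $s\subseteq t$ means that $s$ is an initial segment of $t$. We write $s\preceq t$ if, moreover, every node of $t$ outside $s$ whose parent is in $s$ is defeated in $t$. We call $s$ a *stage* of an infinite forest $x$ if $x$ is the union of a chain $s=s_0\preceq s_1\preceq\cdots$.

The terminology of defeat comes from argumentation theory [2].

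**Lemma 1.** *The relation $\preceq$ is transitive. If $s\preceq t$, or if $s$ is a stage of $t$, then every node of $s$ has the same status in $s$ and in $t$.*

*Proof.* If $s\preceq t$, all new children of old nodes are defeated, so statuses are preserved by induction on rank. Transitivity follows. Along a $\preceq$-chain the statuses therefore agree. Together they satisfy the recursion that defines status in the union. ∎

Code finite forests bijectively and computably by natural numbers. For an infinite forest $y$, let $\mathfrak M_y$ be the world in which $\mathrm{Add}$ and $\mathrm{Mul}$ are the graphs of addition and multiplication, and $P$ holds exactly of the codes of initial segments of $y$. The map $y\mapsto\mathfrak M_y$ is computable and injective.

**Lemma 2.** *Let $K$ be the set of infinite forests all of whose finite initial segments lie in a given computable set. Then $\{\mathfrak M_y\mid y\in K\}$ is defined in $\mathcal W$ by a first-order $\Pi_2$ sentence.*

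*Proof.* The universal closures of the following formulas determine $\mathrm{Add}$ and $\mathrm{Mul}$:

- $\mathrm{Add}(\overline0,\overline0,\overline0)$, $\neg\mathrm{Add}(\overline0,\overline0,\mathsf sz)$, $\neg\mathrm{Add}(\mathsf sx,y,\overline0)$ and $\neg\mathrm{Add}(x,\mathsf sy,\overline0)$;
- $\mathrm{Add}(\mathsf sx,y,\mathsf sz)\leftrightarrow\mathrm{Add}(x,y,z)$ and $\mathrm{Add}(x,\mathsf sy,\mathsf sz)\leftrightarrow\mathrm{Add}(x,y,z)$;
- $\mathrm{Mul}(x,\overline0,z)\leftrightarrow\mathrm{Add}(\overline0,\overline0,z)$;
- $\mathrm{Mul}(x,\mathsf sy,z)\leftrightarrow\exists w(\mathrm{Mul}(x,y,w)\wedge\mathrm{Add}(w,x,z))$.

Equality is then expressed by $\mathrm{Add}(x,\overline0,y)$. Every r.e. relation is Diophantine [12], so every computable relation has both an existential and a universal definition. It is therefore $\Pi_2$ to say that the members of $P$ are pairwise comparable, are closed under initial segments, have unbounded lengths, and lie in the given set. ∎

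In the same way, there are existential formulas $\chi_\delta(v,w)$ saying in each $\mathfrak M_y$ that $w$ is a child of $v$ of rank at most $\delta$. Let $\upsilon_0(v)$ be a tautology, and put
$$\upsilon_{\delta+1}(v)=\forall w\,(\chi_\delta(v,w)\to\neg\upsilon_\delta(w)),\qquad \upsilon_\lambda(v)=\bigwedge_{\delta<\lambda}\upsilon_{\delta+1}(v)\quad(\lambda\text{ a limit}).$$
By induction, $\upsilon_\gamma(v)$ says that all children of $v$ of rank below $\gamma$ are defeated. Thus
$$\varepsilon_\alpha=\upsilon_\alpha(\overline0)$$
says that the root is undefeated. It is a computable $\Pi_\alpha$ sentence, and it is first-order if $\alpha$ is finite.

**Definition 5.** An *expansion* is a map $f$ from finite forests to finite forests that does not decrease length and that preserves $\subseteq$, $\preceq$, and the status of the root. For infinite $x$, put $f(x)=\bigcup_k f(x{\restriction}k)$.

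An expansion sends stages of $x$ to stages of $f(x)$. Also, $f(x){\restriction}k$ depends only on $x{\restriction}k$. The next lemma decides r.e. questions without disturbing statuses.

**Lemma 3.** *For $Z\subseteq\mathbb N$ and $a\ge1$ there is an expansion $G$, computable uniformly from $Z'$ and $a$, that fixes all forests of length at most $a$ and has the following properties.*

1. *If $|s|>\max(a,i)$, then either some $u\preceq G(s)$ is in $V_i^Z$, or no $u\succeq G(s)$ is in $V_i^Z$.*
2. *Uniformly in $Z'$, one can decide whether a finite forest $t$ satisfies $t\subseteq G(s)$ for some $s$. If so, there is a $\subseteq$-least such $s$, denoted $t^*$, and one can compute it. Moreover $|t^*|\le|t|$ and $G(s)^*=s$.*

*In particular, $G$ is injective on infinite forests.*

*Proof.* Build $G(s)$ in steps $j=1,\dots,|s|$. At step $j$, append a copy of node $j-1$ of $s$, with the same rank and tag, attached to the copy of its parent if it has one. If $j>a$, then for $i=0,\dots,j-1$ in turn, replace the current forest $t$ by the first $u\in V_i^Z$ with $t\preceq u$, if there is one. Call the nodes so added *inserted*. Clearly $G$ preserves $\subseteq$, and property 1 follows from transitivity.

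An inserted node has only inserted children. By induction on rank, it keeps the status it had at the end of its own step. Indeed, its children from that step keep theirs, and a child from a later step is defeated at the end of that step and stays so.

Consequently, an inserted node is defeated whenever its parent is a copy or dates from an earlier step. A second induction on rank shows that every copy has, in $G(s)$, the status of its original in $s$. This applies in particular to the root.

Now let $s\preceq s'$. A node of $G(s')$ outside $G(s)$ with parent in $G(s)$ is either inserted, or is the copy of a node of $s'$ outside $s$ with parent in $s$. In both cases it is defeated. So $G(s)\preceq G(s')$.

Finally, if $s'$ extends $s$ by one node, then the first node of $G(s')$ after $G(s)$ determines that node. So we can reconstruct $t^*$ from $t$ one node at a time, stopping when its image covers $t$ or a mismatch occurs. This gives property 2. ∎

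Expansions can be composed along a well-ordering, from the top down.

**Lemma 4.** *Let $\lhd$ well-order $\mathbb N^+$. For each $a$, let $\Phi_a$ be an expansion fixing all forests of length at most $a$. There are expansions $\Phi_X$, for $X\subseteq\mathbb N^+$, such that:*

1. *$\Phi_\emptyset$ is the identity, $\Phi_{\{a\}}=\Phi_a$, and $\Phi_{X\cup Y}=\Phi_X\circ\Phi_Y$ whenever all members of $X$ precede all members of $Y$;*
2. *$\Phi_X(x){\restriction}k$ depends only on $x{\restriction}k$ and $X\cap[1,k)$;*
3. *$\Phi_X$ is computable uniformly from $\lhd$, $X$ and $(\Phi_a)_{a\in X}$.*

*Proof.* Start with $s$. Repeatedly apply $\Phi_a$ for the $\lhd$-greatest $a\in X$ that precedes all indices used so far and is numerically smaller than the current length. The indices descend, so the process stops. Its result is $\Phi_X(s)$.

If a finite $F\subseteq X$ contains the indices used, then $\Phi_X(s)$ results from applying all $\Phi_a$ with $a\in F$ in descending order, since the extra factors act trivially. Thus any finitely many values can be calculated with one finite composition. It follows that $\Phi_X$ is an expansion and that 1 holds. Factors with $a\ge k$ do not alter the first $k$ nodes, which gives 2. Property 3 is clear. ∎

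## 6 Definable copies of trees

A *tree* is a set $\mathbb T$ of finite forests closed under nonempty initial segments. Its set of infinite paths is $[\mathbb T]$.

**Proposition 3.** *Suppose that $\mathcal L$ is hyperarithmetical and $\mathbb T$ is a computable tree. There is a continuous injection $x\mapsto\mathfrak M[x]$ from $[\mathbb T]$ into $\mathcal W$ such that:*

1. *its range is defined in $\mathcal W$ by a first-order $\Pi_2$ sentence $\kappa$;*
2. *if $s$ is a stage of $x$, then $\mathfrak M[x]\models\varepsilon_\alpha$ iff the root is undefeated in $s$;*
3. *for every sentence $\psi$ there is $k_\psi\in\mathbb N$ such that $\mathfrak M[x]$ and $\mathfrak M[x']$ agree on $\psi$ whenever $x$ and $x'$ have a common stage of length at least $k_\psi$.*

*Proof.* The set $\{(i,y)\mid\mathfrak M_y\models\psi_i\}$ is $\Delta^1_1$, so it has a computable Borel code by the Suslin–Kleene theorem [13]. Put the codes of its sections under a common root and take the Kleene–Brouwer ordering. We obtain a computable well-ordering $\lhd$ of $\mathbb N^+$, together with uniformly r.e. sets $U_a$ of finite forests and $C_a\subseteq\{b\mid b\lhd a\}$. Every set $\{y\mid\mathfrak M_y\models\psi_i\}$ then occurs among the sets
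$$B_a=\{y\mid y\text{ extends a member of }U_a,\text{ or }y\notin B_b\text{ for some }b\in C_a\}.$$

A *cut* is an initial segment of $\lhd$. Put $a^-=\{b\mid b\lhd a\}$ and $a^+=a^-\cup\{a\}$. For cuts $I$, define recursively
$$J_I=\{\langle b,j\rangle\mid b\in I,\ j\in(J_{b^-})'\}.$$
Uniformly in $a$, the set $J_{a^+}$ is r.e. in $J_{a^-}$ and computes its jump, while $J_{a^-}$ computes $J_{b^+}$ for $b\lhd a$. Also, $J_I\cap[0,k)$ depends only on $I\cap[1,k)$. Let $G_a$ be given by Lemma 3 for $Z=J_{a^-}$ and $a$.

*The construction.* We shall choose a program $e$ that takes a forest $t$ of length $k$, together with $I\cap[1,k)$ and $J_I\cap[0,k)$, and declares whether $t$ is *$I$-rejected*. For the moment let $e$ be arbitrary.

Call $t$ *$a$-good* if $t^*$, taken with respect to $G_a$, exists and is not $a^+$-rejected. A machine with oracle $J_{a^+}$, obtained uniformly from $e$ and $a$, decides this when $e$ is total. Call $w\ge|t|$ an *$a$-certificate* for $t$ if that machine accepts every initial segment of $t$ within $w$ steps, using as oracle the part of $J_{a^+}$ enumerated from $J_{a^-}$ in $w$ steps.

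Being a certificate is decidable from $J_{a^-}$, uniformly in $a$ and $e$, whether or not $e$ is total. If $e$ is total, each of the approximate computations is eventually correct. Hence:

$(*)$ If all initial segments of $t$ are $a$-good, then $t$ has an $a$-certificate. If arbitrarily long initial segments of an infinite forest have $a$-certificates, then all its finite initial segments are $a$-good.

Let $R_a$ replace the tag $g$ of each node $i\ge a$ of $t$ by $\langle g,w\rangle$. Here $w$ is the least $a$-certificate for $t{\restriction}(i+1)$, or $0$ if there is none. Put $\Phi_a=R_a\circ G_a$. This is an expansion that fixes forests of length at most $a$. It is injective on infinite forests and uniformly computable from $J_{a^+}$.

Now consider the following program, obtained effectively from $e$. Its input is $(t,F,E)$, and $k=|t|$.

- If $F\supseteq[1,k)$, reject iff $t\notin\mathbb T$.
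- Otherwise let $a$ be the $\lhd$-least member of $[1,k)\setminus F$. Read the tag of each node $i\ge a$ as $\langle g_i,w_i\rangle$, and let $u$ be $t$ with these tags replaced by $g_i$. For each $i$ with $a\le i<k-1$, run for $k$ steps the procedure that decides whether $w_i$ is the least $a$-certificate for $u{\restriction}(i+1)$. Answer oracle queries below $k$ from $E$, and abandon the run on any other query. Reject iff some run answers no.

This program is total for every $e$. By the recursion theorem, fix $e$ computing the same function as the program obtained from it. In particular, $e$ is total.

Let $K_I$ be the set of infinite forests with no $I$-rejected initial segment, so that $K_{\mathbb N^+}=[\mathbb T]$. For $x\in[\mathbb T]$, put $x_I=\Phi_{\mathbb N^+\setminus I}(x)$. Thus $x_{a^-}=\Phi_a(x_{a^+})$.

*Claim 1. For every $x\in[\mathbb T]$ and every cut $I$, $x_I\in K_I$.*

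Otherwise choose $k$ least such that $x_I{\restriction}k$ is $I$-rejected for some $I$. If $I\supseteq[1,k)$, then $x_I{\restriction}k=x{\restriction}k\in\mathbb T$, which is not rejected. So let $a$ be the $\lhd$-least member of $[1,k)\setminus I$. The cuts $I$ and $a^-$ agree below $k$, so by Lemma 4 we may assume that $I=a^-$.

Now $x_{a^-}=R_a(G_a(x_{a^+}))$, and $R_a$ records the least certificate whenever there is one. Rejection therefore means that some initial segment of $G_a(x_{a^+})$ of length less than $k$ has no certificate. By $(*)$, one of its initial segments $t$ is not $a$-good. Then $t^*$ is an $a^+$-rejected initial segment of $x_{a^+}$ of length less than $k$. This contradicts the choice of $k$.

*Claim 2. The map $x\mapsto x_\emptyset$ is a bijection from $[\mathbb T]$ onto $K_\emptyset$.*

If $x_\emptyset=x'_\emptyset$, then $x_I=x'_I$ for all cuts $I$, by induction. At successors this uses the injectivity of $\Phi_a$, and at limits Lemma 4(2). Hence $x=x'$.

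For surjectivity, let $y^\emptyset\in K_\emptyset$. We construct $y^I\in K_I$ such that $\Phi_{I\setminus I'}(y^I)=y^{I'}$ for all cuts $I'\subseteq I$.

Suppose that $y^{a^-}$ is given. For the cut $a^-$, the program examines the index $a$ at every length $k>a$, and each of its tests is completed for large $k$. So $y^{a^-}=R_a(u)$ for some $u$ whose initial segments of length greater than $a$ all have certificates. By $(*)$, all finite $t\subseteq u$ are $a$-good. Let $y^{a^+}$ be the union of the forests $t^*$. By Lemma 3(2), $G_a(y^{a^+})=u$ and $y^{a^+}\in K_{a^+}$.

Suppose that $I\ne\emptyset$ has no greatest member. For each $k$, all sufficiently large cuts $I'\subsetneq I$ agree with $I$ below $k$. By Lemma 4(2), they give the same forest $y^{I'}{\restriction}k$. Take this forest as $y^I{\restriction}k$. It is not $I$-rejected, because the program receives the same input for $I$ as for $I'$. The required equations hold on the first $k$ nodes for every $k$, again by Lemma 4(2).

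Finally, $x=y^{\mathbb N^+}$ belongs to $[\mathbb T]$ and satisfies $x_\emptyset=y^\emptyset$.

*Claim 3. For each $a$ there are a number $k_a$ and a set $Y_a$ of finite forests such that, for all $x\in[\mathbb T]$ and all stages $s$ of $x_{a^+}$ with $|s|\ge k_a$,*
$$x_\emptyset\in B_a\iff s\in Y_a.$$

By effective transfinite recursion we define indices $d_a$ of sets $Q_a$ that are r.e. in $J_{a^-}$. From $d_a$ we obtain
$$k_a=\max(a,d_a)+1,\qquad Y_a=\{s\mid\text{some }u\preceq G_a(s)\text{ is in }Q_a\}.$$
Note that $Y_a$ is decidable from $J_{a^+}$. Let $Q_a$ consist of the forests $u$ that have an $a$-certificate and for which $t=R_a(u)$ satisfies one of the following:

- $\Phi_{a^-}(t)$ extends a member of $U_a$;
- for some $b\in C_a$, the forest $\Phi_{a^-\setminus b^+}(t)$ has length at least $k_b$ and is not in $Y_b$.

A certificate for $u$ is also one for its initial segments. So once it is found, $J_{a^-}$ computes $R_a(u)$. The same oracle computes all $\Phi_b$ and $Y_b$ with $b\lhd a$. Hence $Q_a$ is indeed r.e. in $J_{a^-}$, uniformly.

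We verify the claim by induction along $\lhd$. Suppose that $s\in Y_a$, as witnessed by $u$. Then $t=R_a(u)\preceq\Phi_a(s)$, so $t$ is a stage of $x_{a^-}$. Therefore $\Phi_{a^-}(t)\subseteq x_\emptyset$, and $\Phi_{a^-\setminus b^+}(t)$ is a stage of $x_{b^+}$ for every $b\lhd a$. Either alternative gives $x_\emptyset\in B_a$, the second by the induction hypothesis.

Conversely, suppose that $x_\emptyset\in B_a$. Take a long stage $s'\succeq s$ of $x_{a^+}$, and put $u=G_a(s')$. By Claim 1 and $(*)$, $u$ has an $a$-certificate. If $s'$ is long enough, one of the two alternatives holds, again using the induction hypothesis. So $G_a(s)\preceq u\in Q_a$, and Lemma 3(1) gives $s\in Y_a$. This proves the claim.

Now put $\mathfrak M[x]=\mathfrak M_{x_\emptyset}$. Since $J_\emptyset$ is empty, $\emptyset$-rejection is decidable, so property 1 follows from Claim 2 and Lemma 2. Property 2 follows from Lemma 1, because $\Phi_{\mathbb N^+}$ is an expansion.

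For property 3, choose $a$ with $B_a=\{y\mid\mathfrak M_y\models\psi\}$ and set $k_\psi=k_a$. If $s$ is a common stage of $x$ and $x'$, then $\Phi_{\mathbb N^+\setminus a^+}(s)$ is a common stage of $x_{a^+}$ and $x'_{a^+}$ that is at least as long. Claim 3 applies. ∎

## 7 Lower bounds

A node is *idle* if it has no parent and has rank $0$. In the trees of this section all tags are $0$. For a finite forest $p$, let $p^\infty$ be $p$ followed by infinitely many idle nodes. Then $p$ is a stage of $p^\infty$. We abbreviate $\mathfrak M[p^\infty]$ to $\mathfrak M[p]$.

We first show that Proposition 1 is optimal. The assumption on $\varepsilon_\alpha$ below holds automatically for finite $\alpha$. For infinite $\alpha$, one may take for $\mathcal L$ the fragment generated by $\varepsilon_\alpha$.

**Proposition 4.** *Let $\alpha\ge1$ be computable. Suppose that $\mathcal L$ is hyperarithmetical and contains $\varepsilon_\alpha$. There is a sentence $\varphi$ such that:*

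1. *$\varphi$ is first-order if $\alpha$ is finite, and is $\Pi_\alpha$ if $\alpha\ge3$;*
2. *$\varphi$ is classifiable with $\alpha$ mind changes;*
3. *$\varphi$ is not $\Sigma_\alpha$ in $\mathcal P$.*

*Proof.* Let $\mathbb T$ consist of the finite forests in which every node after the root is idle or is a *move*. A move is a child of the latest non-idle node, with rank of the opposite parity. We also require the code of its rank to be at most its position. Then $\mathbb T$ is computable and finitely branching, and every path has finitely many moves.

Let $\ell(x)$ be the rank of the last non-idle node of $x$. The root is undefeated iff the number of moves is even, that is, iff $\ell(x)$ has the parity of $\alpha$. Apply Proposition 3 and put
$$\varphi=\begin{cases}\kappa\wedge\varepsilon_\alpha&\text{if $\alpha$ is odd,}\\ \neg\kappa\vee\varepsilon_\alpha&\text{if $\alpha$ is even.}\end{cases}$$
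Property 1 is clear.

Set $\ell(\mathfrak M[x])=\ell(x)$, and set $\ell(\mathfrak M)=0$ for all other worlds. In every world, $\varphi$ holds iff $\ell(\mathfrak M)$ has the parity of $\alpha$. The sets $F_\gamma=\{\mathfrak M\mid\ell(\mathfrak M)\ge\gamma\}$ are closed: $F_0=\mathcal W$, and the others are continuous images of compact sets.

For consistent data $\sigma$, compactness gives a greatest $\gamma$ such that $\sigma$ has a model in $F_\gamma$. Call it $c(\sigma)$, and put $c(\sigma)=0$ for inconsistent $\sigma$. The function $c$ never increases, and on a text for $\mathfrak M$ it converges to $\ell(\mathfrak M)$. The learner that answers yes iff $c(\sigma)$ has the parity of $\alpha$ proves property 2.

For property 3, call $\delta$ *legal for $p\in\mathbb T$* if $\delta<\ell(p)$ and the two have opposite parities. For every $\beta<\ell(p)$ there is a legal $\delta\ge\beta$. Let $p_j$ be $p$ followed by $j$ idle nodes, and let $p_{j,\delta}$ be $p_j$ followed by a move of rank $\delta$. The latter is in $\mathbb T$ for legal $\delta$ and large $j$. We prove the following by induction on $\beta$, for all $p$, $\delta$ and $\psi$:

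$(\dagger)$ If $\delta\ge\beta$ is legal for $p$ and $\psi\in\Pi_\beta(\mathfrak M[p])$, then $\mathfrak M[p_{j,\delta}]\models\psi$ for almost all $j$.

For $\beta=0$ this is continuity. Let $\beta>0$, and let $H\subseteq\Sigma_\beta(\mathfrak M[p])$ witness that $\psi\in\Pi_\beta(\mathfrak M[p])$. The members of $H$ follow from finitely many sentences at lower levels. So by the induction hypothesis, $H$ holds in $\mathfrak M[p_{j,\delta}]$ for almost all $j$. Take any such $j\ge k_\psi$, and put $q=p_{j,\delta}$.

Suppose that $\psi$ fails in $\mathfrak M[q]$. Then $\neg\psi\in\Sigma_\beta(\mathfrak M[q])$, so $\neg\psi$ follows from a finite subset of $\Pi_{\beta'}(\mathfrak M[q])$ for some $\beta'<\beta$. Since $\beta'<\delta=\ell(q)$, some $\delta'\ge\beta'$ is legal for $q$. By the induction hypothesis, $\psi$ fails in $\mathfrak M[r]$ for some $r=q_{j',\delta'}$.

But in $r$ the second new move defeats the first, so $p_j\preceq r$. Thus $p_j$ is a common stage of $p^\infty$ and $r^\infty$, of length at least $k_\psi$. Proposition 3 gives $\mathfrak M[r]\models\psi$. This contradiction proves $(\dagger)$.

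Finally let $p$ consist of the root alone, so that $\mathfrak M[p]\models\varphi$. If $\varphi\in\Sigma_\alpha(\mathfrak M[p])$, it follows from a finite subset of $\Pi_\beta(\mathfrak M[p])$ for some $\beta<\alpha$. By $(\dagger)$, it then holds in some $\mathfrak M[p_{j,\delta}]$. This is impossible, since the root of $p_{j,\delta}$ is defeated. ∎

**Corollary 1.** *Let $\mathcal L$ be first-order logic. For every $n\ge3$, some $\Pi_n$ sentence is classifiable with $n$ mind changes, is $\Pi_n$ in $\mathcal P$, and is not $\Sigma_n$ in $\mathcal P$.*

The sentence $\varphi$ depends on $\mathcal L$. If sentences defining the closed sets $F_\gamma$ are added to the language, then $\varphi$ drops to level $\Sigma_2$.

Sentences with a mind change bound stay within the first level of the layered hierarchy, by the ranking in the proof of Proposition 1. To show that Proposition 2 is optimal, we therefore need a tree in which changes can be made and undone indefinitely.

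**Proposition 5.** *Suppose that $\mathcal L$ is hyperarithmetical, and let $n\ge1$. There is a first-order $\Pi_{n+1}$ sentence $\varphi$ with countably many models in $\mathcal W$ such that $\varphi\notin\Lambda_{n,0}(\mathfrak M)$ for one of these models $\mathfrak M$. In particular, $\varphi$ is partially classifiable and belongs to $\Lambda_n(\mathfrak M)\setminus\Lambda_{n-1}(\mathfrak M)$.*

*Proof.* Take $\alpha=n+1$. We describe nondeterministic procedures that write a forest one node at a time.

A *request* is a nonempty finite list of specifications of new nodes. Each gives a rank and a parent of greater rank. The parent is either an earlier entry of the list or a node already written, in which case the request *names* that node. For $1\le k\le n$, the procedure $\mathrm{Write}_k(m)$ accepts requests $m$ all of whose ranks are at least $k-1$.

Every call begins by writing any number of idle nodes, possibly forever. Then $\mathrm{Write}_1(m)$ writes a copy of $m$ and returns. The procedure $\mathrm{Write}_{k+1}(m)$ continues as follows.

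1. Call $\mathrm{Write}_k$ on the list $d,u_0,m$. Here $d$ is a child of the root of rank $k+1$, and $u_0$ is a child of $d$ of rank $k$.
2. For $i=0,1,\dots$, either return or perform the following two calls.
   - (a) Call $\mathrm{Write}_k$ on a list containing a child of rank $k-1$ for each node of the copy of $m$ just written, a child of rank $k-1$ for $u_i$, and, last, a child $u_{i+1}$ of $d$ of rank $k$.
   - (b) Call $\mathrm{Write}_k(m)$.

A call that returns ends by writing a copy of its request. We say that it *delivers* these nodes. The other nodes written during the call are *auxiliary*. The names $d$ and $u_i$ refer to nodes delivered by the subcalls. The nodes of rank $k-1$ delivered in (a) are called *caps*.

Let $p_0$ be the forest just before step 1, and $q_0$ the forest just after it. Let $p_{i+1}$ and $q_{i+1}$ be the forests after (a) and (b) in round $i$.

A *run* starts from the root alone and calls $\mathrm{Write}_n$ on a request for one child of the root, of rank $n$. If this call returns, the run writes idle nodes forever. Let $\mathbb T$ be the set of forests occurring in runs. Only boundedly many binary choices are made between two writes. So $\mathbb T$ is computable, and by König's lemma every path is the output of a run. If a call begins or ends at $p$, then $p^\infty\in[\mathbb T]$.

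Apply Proposition 3, and put $\varphi=\kappa\wedge\varepsilon_{n+1}$. This is a first-order $\Pi_{n+1}$ sentence.

*The forests written by a call.* By induction on the depth of calls, the parent of any node written during a call is the root, a node named in the request, or a node written during that call.

Within $\mathrm{Write}_{k+1}$, no request to a subcall names a cap or an auxiliary node of an earlier subcall. So, for the rest of the call, caps remain leaves, and so do the auxiliary leaves of completed subcalls. We can now prove the following by induction:

$(\ddagger)$ When a call returns, each of its auxiliary nodes whose parent predates the call has an auxiliary leaf as a child.

This is vacuous for $\mathrm{Write}_1$. If $\mathrm{Write}_{k+1}$ returns at $q_i$, the nodes concerned are of three kinds:

- auxiliary nodes of subcalls, to which the induction hypothesis applies;
- nodes of earlier copies of $m$, which have caps;
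- the node $d$, whose child $u_i$ is a leaf.

This proves $(\ddagger)$. Since a node with a leaf child is defeated, the same inspection at $p_i$ shows that
$$p_0\preceq p_i\quad\text{for all }i.$$

For $i\ge1$, let $p_i^-$ be $p_i$ without its last node $u_i$. A node of $p_{i+1}^-$ outside $p_i^-$ with parent in $p_i^-$ is either $u_i$, a node of the copy of $m$ delivered at $q_i$, or an auxiliary node of one of the two intervening subcalls. Each of these has a leaf child in $p_{i+1}^-$. Hence
$$p_1^-\preceq p_2^-\preceq\cdots.$$
In $p_1^-$, the children of $d$ are $u_0$ and auxiliary nodes of subcall (a), all of which are defeated. So $d$ is undefeated and the root is defeated in $p_1^-$.

*There are countably many models.* Suppose that the output $x$ of a run is not eventually idle. Then some call never returns. The innermost such call performs infinitely many rounds, so its forest $p_1^-$ is a stage of $x$. By Proposition 3, $\varphi$ fails in $\mathfrak M[x]$. Thus all models of $\varphi$ come from eventually idle paths, of which there are countably many.

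*Hypotheses can be carried through a call.* We prove the following by induction on $k$.

> If a call of $\mathrm{Write}_k$ begins at $p$ and $H\subseteq\Lambda_{k-1}(\mathfrak M[p])$ is finite, then the call can be made to return at some $q$ with $H\subseteq\Lambda_{k-1}(\mathfrak M[q])$.

For $k=1$, write enough idle nodes and use continuity.

Now consider a call of $\mathrm{Write}_{k+1}$ and a finite $H\subseteq\Lambda_k(\mathfrak M[p])$. Write idle nodes until $|p_0|\ge k_\psi$ for all $\psi\in H$. Then $\mathfrak M[p_0]=\mathfrak M[p]$. Since $p_0\preceq p_i$, Proposition 3 shows that $H$ holds in every $\mathfrak M[p_i]$, however the subcalls are run.

For $\psi\in H$, let $\rho(\psi,\mathfrak N)$ be the least $\beta$ with $\psi^{\mathfrak N}\in\Lambda_{k,\beta}(\mathfrak N)$, if there is one. All these values are defined at $\mathfrak M[p_0]$. Suppose that they are defined at $\mathfrak M[r]$ and that a subcall begins at $r$. Let $H'\subseteq\Lambda_{k-1}(\mathfrak M[r])$ be the union of finite sets witnessing them. By the induction hypothesis, we can make the subcall return at some $r'$ with $H'\subseteq\Lambda_{k-1}(\mathfrak M[r'])$. Then for every $\psi\in H$,
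$$\rho(\psi,\mathfrak M[r'])\le\rho(\psi,\mathfrak M[r]).$$
Indeed, if the truth value of $\psi$ is unchanged, the same witnesses apply. If it changes, Definition 2 gives a strict inequality.

Run all subcalls in this way. Each $\psi\in H$ then changes truth value only finitely often along $p_0,q_0,p_1,q_1,\dots$. As it is true at every $p_i$, it is true at almost every $q_i$. So $H\subseteq\Lambda_k(\mathfrak M[q_i])$ for some $i$, and we let the call return there. This completes the induction.

To finish, let $p$ consist of the root alone, so that $\mathfrak M[p]\models\varphi$. If $\varphi\in\Lambda_{n,0}(\mathfrak M[p])$, then $H\models_{\mathcal W}\varphi$ for some finite $H\subseteq\Lambda_{n-1}(\mathfrak M[p])$. The main call can return at some $q$ with $\mathfrak M[q]\models H$. But the last node of $q$ is an undefeated child of the root, so $\mathfrak M[q]\not\models\varphi$, a contradiction. The last assertion of the proposition now follows from Proposition 2. ∎

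## 8 Conclusion

Over all Herbrand structures of our vocabulary, with positive and negative data and unrestricted learners, the connection between learning and level $\Sigma_2$ gives way to two exact bounds. In the hierarchy of [10], each mind change can require a further alternation of deduction and induction. In the layered hierarchy, partial classifiability lowers the quantifier bound for first-order $\Pi_{n+1}$ sentences by one level, and having only countably many models lowers it no further. The lower bounds hold for first-order logic and, with examples depending on the language, for every hyperarithmetical fragment. In none of these languages does a finite level of either hierarchy contain all learnable first-order sentences.
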